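\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fN}{\mathfrak N}
\newcommand{\bfb}{\mathbf b}

\title{Optimal local error constants and\\ iteration complexity for the Adam optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
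\maketitle

\begin{abstract}
Near a minimizer $\vartheta$ whose Hessian is positive definite with condition number at most $\chi$, the momentum, the Adam, and the MUON optimizers can be tuned so that $\|\Theta_n-\vartheta\|\le\fC\rho^n\|\Theta_0-\vartheta\|$ for any $\rho$ above Polyak's rate $\varrho=(\sqrt\chi-1)/(\sqrt\chi+1)$. We determine how far this estimate can be improved for Adam in the same local setting: exact gradients, $\varepsilon>0$, dimension at least two, and errors relative to an arbitrarily small initial error. For $\rho=\varrho^s$ with $s\in(0,1)$, the best constant $\fC$ over all hyperparameters of Adam and all non-increasing learning rates (with arbitrarily small perturbations allowed) is $\exp\bigl((\frac{\arcsin^2 s}{2s}+o(1))\sqrt\chi\bigr)$ as $\chi\to\infty$. For momentum, for MUON, and for Adam with a suitable warm-up it is bounded in $\chi$. We also find the asymptotics of the number of steps after which optimally tuned Adam with a constant learning rate keeps the relative error below $e^{-k}$, uniformly in $k\ge1$. For fixed $k$ this number is $(\mathfrak c+o(1))(k\chi)^{2/3}$ with $\mathfrak c\approx0.781$, whereas momentum and MUON need $O(k\sqrt\chi)$ steps. The cause is the bias correction of the first moment.
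\end{abstract}

\tableofcontents

\section{Introduction}

The momentum optimizer \cite{Polyak}, the Adam optimizer \cite{KB}, and the MUON optimizer \cite{Jordan} are widely used to train neural networks. Beretti, Dereich, Do, and Jentzen \cite[Theorem~1.2]{BDDJ} proved that all three, suitably tuned, have the same sharp local rate of convergence
\[
\varrho_\chi=\frac{\sqrt\chi-1}{\sqrt\chi+1},
\]
where $\chi$ bounds the condition number of the Hessian at the minimizer $\vartheta$. Their estimates have the form $\|\Theta_n-\vartheta\|\le\fC\rho^n\|\Theta_0-\vartheta\|$ with $\rho>\varrho_\chi$ and an unspecified constant $\fC$. Such an estimate gives the usual accelerated complexity of about $\sqrt\chi$ steps only if $\ln\fC$ is small. We show that for Adam $\ln\fC$ has to be of order $\sqrt\chi$ unless the learning rate is increased at some point, and that the local complexity of Adam with a constant learning rate is of order $\chi^{2/3}$. Momentum and MUON have neither of these defects.

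Subsection~\ref{ss:def} introduces the two quantities that we compute, and Subsection~\ref{ss:main} states the result.

\subsection{Definition: Error constant and iteration complexity}\label{ss:def}

Fix a dimension $\fD\ge2$. As in \cite{BDDJ}, an \emph{optimizer} is a sequence of functions $\Phi_n\colon(\R^\fD)^n\to\R^\fD$, $n\in\N$. With learning rates $\gamma=(\gamma_n)_{n\in\N}$ and an objective $\cL$ it generates the iterates
\begin{equation}\label{eq:iter}
\Theta_n=\Theta_{n-1}-\gamma_n\Phi_n\bigl(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1})\bigr).
\end{equation}
For $\chi>1$ let $\cP_\chi$ be the set of pairs $(\cL,\vartheta)\in C^2(\R^\fD,\R)\times\R^\fD$ such that $\nabla\cL(\vartheta)=0$ and, for some $r>0$, all eigenvalues of the Hessian of $\cL$ at $\vartheta$ lie in $[r,r\chi]$. Let $\cS_=$, $\cS_\downarrow$, and $\cS_\uparrow$ be the sets of bounded positive sequences that are constant, non-increasing, and non-decreasing, respectively.

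\begin{definition}[Error constant and iteration complexity]\label{def:main}
Let $\cO$ be a set of optimizers, let $\cS\in\{\cS_=,\cS_\downarrow,\cS_\uparrow\}$, and let $E_0,E_1,\ldots\in(0,\infty]$. We say that $(\cO,\cS)$ \emph{attains} $(E_n)$ on $\cP_\chi$ if for every $(\cL,\vartheta)\in\cP_\chi$ there are $\Phi\in\cO$, $\Gamma\in\cS$, and $\delta>0$ such that the iterates \eqref{eq:iter} satisfy
\[
\|\Theta_n-\vartheta\|\le E_n\|\Theta_0-\vartheta\|\qquad\text{for all }n\in\N_0
\]
whenever $\sup_n|\gamma_n-\Gamma_n|<\delta$ and $0<\|\Theta_0-\vartheta\|<\delta$.
\begin{enumerate}
\item The \emph{error constant} $\fC(\cO,\cS,\chi,\rho)$ is the infimum of all $C>0$ for which $(\cO,\cS)$ attains $(C\rho^n)$ on $\cP_\chi$.
\item The \emph{iteration complexity} $\fN(\cO,\chi,k)$ is the infimum of all $N\in\N$ for which $(\cO,\cS_=)$ attains on $\cP_\chi$ the sequence with $E_n=\infty$ for $n<N$ and $E_n=e^{-k}$ for $n\ge N$.
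\end{enumerate}
\end{definition}

The order of the quantifiers and the small perturbations of the learning rates are taken from \cite[Definition~1.1]{BDDJ}. Here all hyperparameters may depend on the objective, which makes lower bounds stronger.

\subsection{Main result: Optimal error constants and complexity of Adam}\label{ss:main}

Let $\cA$ be the set of Adam optimizers with parameters $\alpha,\beta\in[0,1)$ and $\varepsilon>0$. Let $\cM$ be either the set of momentum optimizers or the set of MUON optimizers with one fixed regularized Newton--Schulz method, in both cases with arbitrary momentum parameter $\alpha\in(0,1)$. The definitions are recalled in Subsection~\ref{ss:opt}. For $t,k>0$ put
\begin{equation}\label{eq:Psi}
\Psi(t,k)=\max_{\theta\in[0,\pi]}\frac{4\sin^2(\theta/2)\,t^2}{k\sqrt{k^2+t\theta^2}}.
\end{equation}
This function increases continuously from $0$ to $\infty$ in $t$. Let $T(\chi,k)$ be the solution $t$ of $\Psi(t,k)=\chi$.

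\begin{theorem}\label{thm:main}
Let $\fD\ge2$ and $s\in(0,1)$. Then the following statements hold.
\begin{enumerate}
\item\label{it:muon} For all $\chi>1$ and $k\ge1$,
\[
\fC(\cM,\cS_=,\chi,\varrho_\chi^s)\le\frac3{1-s},\qquad
\fC(\cA,\cS_\uparrow,\chi,\varrho_\chi^s)\le\frac3{1-s},\qquad
\fN(\cM,\chi,k)\le\bigl\lceil(k+2)\sqrt\chi\,\bigr\rceil .
\]
\item\label{it:const} For both $\cS=\cS_=$ and $\cS=\cS_\downarrow$,
\[
\lim_{\chi\to\infty}\frac{\ln\fC(\cA,\cS,\chi,\varrho_\chi^s)}{\sqrt\chi}=\frac{\arcsin^2s}{2s}.
\]
\item\label{it:compl} The iteration complexity of Adam satisfies
\[
\lim_{\chi\to\infty}\ \sup_{k\ge1}\ \Bigl|\frac{\fN(\cA,\chi,k)}{T(\chi,k)}-1\Bigr|=0 .
\]
\item\label{it:regimes} Let $\mathfrak c=\min_{\theta\in(0,\pi]}\bigl(\frac{\theta}{2-2\cos\theta}\bigr)^{2/3}\approx0.781$, let $\chi\to\infty$, and let $k=k(\chi)\ge1$. Then
\[
\fN(\cA,\chi,k)\sim\mathfrak c\,(k\chi)^{2/3}\ \text{ if }k/\sqrt\chi\to0,\qquad
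\fN(\cA,\chi,k)\sim\tfrac12k\sqrt\chi\ \text{ if }k/\sqrt\chi\to\infty .
\]
\end{enumerate}
\end{theorem}

Item~\ref{it:muon} is Proposition~\ref{prop:muon}. Item~\ref{it:const} follows from Propositions~\ref{prop:Cup} and~\ref{prop:Clow}, since $\cS_=\subseteq\cS_\downarrow$. Items~\ref{it:compl} and~\ref{it:regimes} are Corollary~\ref{cor:sharp}.

Thus Polyak's rate describes Adam with a constant learning rate only if the required relative accuracy is exponentially small in $\sqrt\chi$. For the hyperparameters of \cite[Theorem~4.2]{BDDJ} the loss is larger still. The linearized error grows by the factor $\exp((\pi^2/8+o(1))\sqrt\chi)$ and needs $(\pi^2/16+o(1))\chi$ steps to fall permanently below its initial size (Corollary~\ref{cor:polyak}).

We point out two limitations. First, the results concern relative errors for initial values arbitrarily close to the minimizer, as in \cite{BDDJ}. Once the gradients are comparable to $\varepsilon$, the second moment counteracts the growth, and we claim no complexity lower bound for a fixed initial value. Second, item~\ref{it:compl} does not extend to non-increasing learning rates. With $\alpha=0$ and the learning rates $\varepsilon/\lambda$, where $\lambda$ runs through the eigenvalues of the Hessian in increasing order, the linearized error vanishes after $\fD$ steps.

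\subsection{Literature review}

The local rate of the momentum optimizer is due to Polyak \cite{Polyak}. Dereich, Jentzen, and Riekert \cite{DJR} obtained the same rate for Adam. The article \cite{BDDJ} added MUON, uniformity in the initial value and in the learning rates, and matching lower bounds for the rate. These two works are the closest to ours. They treat the bias correction as a perturbation that fades as $n\to\infty$ and do not quantify its cost. Our linearization (Lemma~\ref{lem:lin}) follows their method. That MUON with a regularized normalization linearizes to the momentum optimizer is also observed in \cite{LT}.

Transient growth of accelerated methods on quadratics is studied in \cite{DKP,MSJ}, where the peaks are of order $\sqrt\chi$. The radius of attraction of the momentum optimizer on non-quadratic objectives is determined in \cite{Liu}. Item~\ref{it:muon} of Theorem~\ref{thm:main} is a routine computation with Chebyshev polynomials, which we include for comparison. The contribution of this work consists of items~\ref{it:const}--\ref{it:regimes}.

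It is known that the bias correction acts as an implicit learning rate schedule \cite{DBBU,LO,StJ}, and \cite{DBBU,StJ} drop the correction of the first moment. Laing and Orvieto \cite{LO} report for $\alpha=\beta$ that the correction causes an early spike of the effective learning rate, which degrades training with a constant learning rate and is harmless with warm-up. Their findings are experimental, and their explanation neglects $\varepsilon$, so that it concerns a different regime. We know of no earlier proof that the bias correction causes exponential transient growth or changes the exponent of the condition number.

The error polynomials of Adam turn out to be Al-Salam--Chihara polynomials \cite{AC}, and \eqref{eq:gen} is their classical generating function. Lemma~\ref{lem:turan} is an identity of Tur\'an type (cf.\ \cite{Szego} for the classical orthogonal polynomials). It was suggested by the simpler identity for the momentum optimizer in the proof of the lower bound in \cite[Section~2]{BDDJ}.

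\subsection{Structure of this article}

Section~\ref{sec:muon} reduces all three optimizers to one scalar recursion and proves item~\ref{it:muon}. Section~\ref{sec:const} bounds the transient growth of this recursion from both sides and proves item~\ref{it:const}. Section~\ref{sec:compl} balances this growth against the progress in flat directions and proves items~\ref{it:compl} and~\ref{it:regimes}.

\section{Error constants of the momentum and the MUON optimizers}\label{sec:muon}

\subsection{Momentum, MUON, and Adam optimizers}\label{ss:opt}

For $\alpha\in[0,1)$ we write $[n]=1+\alpha+\dots+\alpha^{n-1}$ and $[0]=0$. If $\alpha>0$, we always write $\alpha=e^{-\tau}$. For $g_1,\dots,g_n\in\R^\fD$ let
\[
\hat m_n=\frac1{[n]}\sum_{j=1}^n\alpha^{n-j}g_j
\]
be the bias-corrected first moment. The uncorrected first moment is $(1-\alpha^n)\hat m_n$.

\begin{definition}[Momentum and MUON]
Let $F\colon\R^\fD\to\R^\fD$ and $\bfb>0$ satisfy $F(0)=0$ and $F(m)=\bfb m+o(\|m\|)$ as $m\to0$. Then $\cM$ is the set of the optimizers $\Phi_n(g_1,\dots,g_n)=F((1-\alpha^n)\hat m_n)$ with $\alpha\in(0,1)$.
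\end{definition}

The momentum optimizer is the case $F(m)=m$. For MUON, $F$ splits $m$ into matrices $M$, replaces each by $M/(b_{0,0}\|M\|+b_{0,1})$ with the Frobenius norm and $b_{0,0},b_{0,1}>0$, and then applies polynomials $M\mapsto\sum_ib_{j,i}(MM^\top)^iM$ with $b_{j,0}>0$ for $j=1,\dots,K$. In this case $\bfb=b_{0,1}^{-1}\prod_{j=1}^Kb_{j,0}$ (cf.\ \cite[Section~2]{BDDJ}).

\begin{definition}[Adam]
For $\alpha,\beta\in[0,1)$ and $\varepsilon>0$ the Adam optimizer is given, coordinate by coordinate, by
\[
\Phi_n(g_1,\dots,g_n)=\frac{\hat m_n}{\varepsilon+\sqrt{\hat v_n}},\qquad
\hat v_n=\frac{1-\beta}{1-\beta^n}\sum_{j=1}^n\beta^{n-j}g_j^2 .
\]
\end{definition}

\subsection{Linearization at the minimizer}

For a real sequence $(x_n)_{n\in\N}$ define $u_n=u_n(\alpha,(x_j))$ and $d_n$ by $u_0=1$, $d_0=0$, and
\begin{equation}\label{eq:rec}
d_n=\Bigl(1-\frac1{[n]}\Bigr)d_{n-1}+\frac{u_{n-1}}{[n]},\qquad u_n=u_{n-1}-x_nd_n .
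\end{equation}
We write $u_n(\alpha,x)$ if $x_n=x$ for all $n$. For $h\ge0$ let
\[
p_h(z)=z^2-(1+\alpha-h)z+\alpha=(z-1)(z-\alpha)+hz .
\]
If $x_n\to x$, then the matrices of the recursion \eqref{eq:rec} converge to a matrix with characteristic polynomial $p_h$, where $h=(1-\alpha)x$. For $\alpha>0$ we use the following three facts, and the last one also holds for $\alpha=0$.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If $0<h<(1-\sqrt\alpha)^2$, then the roots of $p_h$ are $e^{-y}$ and $e^{-(\tau-y)}$ for some $y\in(0,\tau/2)$, and $h=p_h(1)\le y(\tau-y)$.
\item\label{R2} If $h=(1-\sqrt\alpha)^2+4\sqrt\alpha\sin^2(\phi/2)$ with $\phi\in[0,\pi]$, then the roots are $\sqrt\alpha e^{\pm i\phi}$.
\item\label{R3} If $\rho\in(0,1)$ and all real roots of $p_h$ lie in $[-\rho,\rho]$, then $p_h(\rho)\ge0$ and $p_h(-1)>0$. Hence $(1-\rho)(1-\alpha/\rho)\le h\le4$.
\end{enumerate}

\begin{lemma}\label{lem:lin}
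Let $(\cL,\vartheta)\in\cP_\chi$, let $H$ be the Hessian at $\vartheta$, let $\Phi\in\cA\cup\cM$, and let $\Gamma$ be a bounded real sequence. Put $c_n=1/\varepsilon$ for $\Phi\in\cA$ and $c_n=\bfb(1-\alpha^n)$ for $\Phi\in\cM$. For each eigenvalue $\lambda$ of $H$ let $u_n^\lambda=u_n(\alpha,(c_j\Gamma_j\lambda))$.
\begin{enumerate}
\item\label{it:lin1} Let $\gamma=\Gamma$ and $n\in\N_0$. If $\|\Theta_n-\vartheta\|\le E\|\Theta_0-\vartheta\|$ for all $\Theta_0$ near $\vartheta$, then $\max_\lambda|u_n^\lambda|\le E$.
\item\label{it:lin2} Let $\rho\in(0,1]$ and $c_n\Gamma_n\to c>0$. Assume for each $\lambda$ that both roots of $p_{(1-\alpha)c\lambda}$ have modulus less than $\rho$. Then for every $\eta>0$ there is $\delta>0$ such that $\sup_n|\gamma_n-\Gamma_n|<\delta$ and $\|\Theta_0-\vartheta\|<\delta$ imply
\[
\|\Theta_n-\vartheta\|\le\bigl(\max\nolimits_\lambda|u_n^\lambda|+\eta\rho^n\bigr)\|\Theta_0-\vartheta\|\qquad\text{for all }n\in\N_0 .
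\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $g_j=\nabla\cL(\Theta_{j-1})$, $\hat m_0=0$, and $Y_n=(\Theta_n-\vartheta,\hat m_n)$. Define linear maps $B_n$ by
\[
B_n(v,m)=(v-c_n\Gamma_nm',\,m'),\qquad m'=(1-1/[n])m+Hv/[n],
\]
and put $R_n=Y_n-B_nY_{n-1}$. As $\max_{j\le n}\|g_j\|\to0$ we have $\Phi_n(g_1,\dots,g_n)=c_n\hat m_n+o(\|\hat m_n\|)$ uniformly in $n$, because $\hat m_n$ and $\hat v_n$ are convex combinations of the $g_j$ and the $g_j^2$. Moreover, $\nabla\cL(\vartheta+v)=Hv+o(\|v\|)$. Hence for every $\xi>0$ there is $\delta'>0$, independent of $n$, such that
\begin{equation}\label{eq:rem}
\|R_n\|\le\xi\|Y_{n-1}\|\quad\text{whenever}\quad\sup_j|\gamma_j-\Gamma_j|\le\delta'\text{ and }\max_{j<n}\|Y_j\|\le\delta'.
\end{equation}
Let $\bar Y_n=B_n\cdots B_1Y_0$. Its first component arises from $\Theta_0-\vartheta$ by multiplication with $u_n^\lambda$ on each eigenspace of $H$. For $\gamma=\Gamma$ and fixed $n$, induction and \eqref{eq:rem} give $Y_n=\bar Y_n+o(\|Y_0\|)$. This proves \ref{it:lin1}.

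In \ref{it:lin2} the maps $B_n$ converge to a map with spectral radius less than some $\rho'<\rho$. In a suitable norm all but finitely many $B_n$ then have norm at most $\rho'$. So there is $M\ge1$ with $\|B_n\cdots B_{j+1}\|\le M(\rho')^{n-j}$ for all $0\le j\le n$. Choose $\xi$ with $M(M+1)\xi/(\rho-\rho')\le\min\{\eta,1\}$ and put $\delta=\delta'/(M+1)$. If $\|Y_j\|\le(M+1)\rho^j\|Y_0\|$ for all $j<n$, then \eqref{eq:rem} gives
\[
\|Y_n-\bar Y_n\|\le\sum_{j=1}^nM(\rho')^{n-j}\,\xi(M+1)\rho^{j-1}\|Y_0\|\le\min\{\eta,1\}\rho^n\|Y_0\| .
\]
In particular, $\|Y_n\|\le(M+1)\rho^n\|Y_0\|$. By induction the displayed bound holds for all $n$.
\end{proof}

\subsection{Upper bounds for momentum, MUON, and Adam with warm-up}

Let $\omega=\operatorname{artanh}(\chi^{-1/2})$. Then $\varrho_\chi=e^{-2\omega}$, $\sinh^2\omega=1/(\chi-1)$, and $\omega\ge\chi^{-1/2}$, and $\omega\sim\chi^{-1/2}$ as $\chi\to\infty$.

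\begin{lemma}\label{lem:tune}
Let $\sigma\in(0,1)$, $\alpha=\varrho_\chi^{2\sigma}$, and $(1-\sqrt\alpha)^2\le h\le\chi(1-\sqrt\alpha)^2$. Then the roots of $p_h$ are $\sqrt\alpha e^{\pm i\phi}$ with $0\le\phi\le2\arcsin\sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
This follows from \ref{R2}, because the convexity of $\sinh$ on $[0,\infty)$ gives
\[
0\le\frac{h-(1-\sqrt\alpha)^2}{4\sqrt\alpha}\le(\chi-1)\sinh^2(\sigma\omega)=\frac{\sinh^2(\sigma\omega)}{\sinh^2\omega}\le\sigma^2.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:muon}
Item~\ref{it:muon} of Theorem~\ref{thm:main} holds.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:muon}]
Let $\sigma=(1+s)/2$, $\alpha=\varrho_\chi^{2\sigma}$, and $c=(1-\sqrt\alpha)^2/((1-\alpha)r)$. Take $\Gamma_n=c/\bfb$ for $\cM$ and $\Gamma_n=c\varepsilon(1-\alpha^n)$ for Adam. In both cases $c_n\Gamma_n\lambda=h[n]$, where $h=(1-\alpha)c\lambda$ is as in Lemma~\ref{lem:tune}. Then \eqref{eq:rec} becomes $u_n=(1+\alpha-h)u_{n-1}-\alpha u_{n-2}$ with $u_{-1}=u_0=1$. Its solution is
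\[
u_n=\alpha^{n/2}\Bigl(\frac{\cos((n+\frac12)\phi)}{\cos(\phi/2)}+(1-\sqrt\alpha)\frac{\sin(n\phi)}{\sin\phi}\Bigr),
\]
where the last fraction means $n$ if $\phi=0$. Since $1-\sqrt\alpha\le2\sigma\omega$, we get
\[
\varrho_\chi^{-sn}|u_n|\le\frac1{\sqrt{1-\sigma^2}}+2\sigma\omega ne^{-2(\sigma-s)\omega n}
\le\sqrt{\frac2{1-s}}+\frac2{e(1-s)}<\frac3{1-s}.
\]
By Lemma~\ref{lem:lin}\ref{it:lin2} with $\rho=\varrho_\chi^s$, the sequence $(3(1-s)^{-1}\varrho_\chi^{sn})$ is attained. For $s=1/2$ its terms are at most $6e^{-n/\sqrt\chi}$, which is below $e^{-k}$ for $n\ge(k+2)\sqrt\chi$.
\end{proof}

\section{Optimal error constants of the Adam optimizer}\label{sec:const}

In this section we show that the bias correction amplifies an error component that oscillates with frequency $\theta$ by about $\exp(\theta^2/(2\tau))$. The upper bound is Lemma~\ref{lem:up} and the lower bound is Lemma~\ref{lem:amp}.

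\subsection{Error polynomials of Adam}

Throughout this subsection let $x>0$, $h=(1-\alpha)x$, $u_n=u_n(\alpha,x)$, and $\Delta_n=u_n-u_{n-1}$. Since $[n]-1=\alpha[n-1]$, the recursion \eqref{eq:rec} reads
\begin{equation}\label{eq:Delta}
[n]\Delta_n=\alpha[n-1]\Delta_{n-1}-xu_{n-1},\qquad n\in\N,
\end{equation}
where terms with the factor $[0]$ are zero.

\begin{lemma}\label{lem:gen}
Let $\alpha\in(0,1)$ and let $z$ be a root of $p_h$. Then, as formal power series,
\begin{equation}\label{eq:gen}
U(t):=\sum_{n\ge0}u_nt^n=\exp\Bigl(\sum_{m\ge1}\frac{t^m}m\,\frac{z^m+(\alpha/z)^m-2\alpha^m}{1-\alpha^m}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Let $D(t)=(1-t)U(t)=1+\sum_{n\ge1}\Delta_nt^n$. Multiplying \eqref{eq:Delta} by $(1-\alpha)t^n$ and summing gives $(1-\alpha t)(D(t)-D(\alpha t))=-htU(t)$. This is the same as
\[
(1-zt)(1-\alpha t/z)\,U(t)=(1-\alpha t)^2\,U(\alpha t).
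\]
Now take logarithms and compare the coefficients of $t^m$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\alpha\in[0,1)$ and $n\in\N$.
\begin{enumerate}
\item\label{it:real1} Every real root $z$ of $p_h$ satisfies $|z|^n\le|u_n|$.
\item\label{it:real2} If $\alpha>0$ and $e^{-y}$ is a root with $0<y\le\tau/2$, then $0<u_n\le\exp\bigl(-ny+\frac{2y}\tau\ln(en)\bigr)$.
\item\label{it:real3} If $nx\le1$, then $u_n\ge1-nx$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
For $\alpha=0$ the roots are $0$ and $1-x$, and $u_n=(1-x)^n$. For $\alpha>0$ and a real root $z$ we rewrite \eqref{eq:gen} as
\[
U(t/z)=\frac1{1-t}\exp\Bigl(\sum_{m\ge1}q_mt^m\Bigr),\qquad q_m=\frac{(z^{-m}-1)^2}{m(\alpha^{-m}-1)}\ge0 .
\]
Hence $1\le u_n/z^n\le\exp(q_1+\dots+q_n)$, which proves \ref{it:real1}. In \ref{it:real2} convexity gives $e^{my}-1\le\frac{2y}\tau(e^{m\tau/2}-1)$. Together with $(e^{m\tau/2}-1)^2\le e^{m\tau}-1$ this yields $q_m\le\frac{2y}{\tau m}$, and \ref{it:real2} follows.

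Finally, $d_j$ is a convex combination of $u_0,\dots,u_{j-1}$. If these numbers lie in $[0,1]$, then $u_{j-1}-x\le u_j\le u_{j-1}$. Induction on $j\le n$ gives \ref{it:real3}.
\end{proof}

The next lemma shows that an error, once created, cannot be removed much faster than at the rate $\sqrt\alpha$.

\begin{lemma}\label{lem:turan}
Let $\alpha\in(0,1)$. Then for all $n\in\N$,
\begin{equation}\label{eq:turan}
[n][n+1]\,(u_n^2-u_{n-1}u_{n+1})=\alpha^n\sum_{j=1}^n[j]\Delta_j^2 .
\end{equation}
In particular, if $N\in\N$ and $|u_n|\le E$ for all $n\ge N$, then
\begin{equation}\label{eq:back}
\sup_{n\ge0}|u_n|\le3(N+2)^{3/2}e^{(N+1)\tau/2}E .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:turan}]
Let $W_n=u_n^2-u_{n-1}u_{n+1}$. Then $W_n=u_n\Delta_n-u_{n-1}\Delta_{n+1}$ and, for $n\ge2$, $W_{n-1}=u_n\Delta_{n-1}-u_{n-1}\Delta_n$. Multiply \eqref{eq:Delta} at index $n$ by $u_n$ and at index $n+1$ by $u_{n-1}$, and subtract. The terms containing $x$ cancel, and $[n+1]-[n]=\alpha^n$ gives
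\[
[n+1]W_n-\alpha^nu_n\Delta_n=\alpha[n-1]W_{n-1}-\alpha^nu_{n-1}\Delta_n .
\]
Thus $[n+1]W_n=\alpha[n-1]W_{n-1}+\alpha^n\Delta_n^2$. Multiplying by $[n]\alpha^{-n}$ and summing proves \eqref{eq:turan}.

Since $1\le[j]\le j$, the case $n=N+1$ yields $\sum_{j\le N}\Delta_j^2\le2(N+2)^2\alpha^{-N-1}E^2$. For $n<N$ we have $|u_n|\le E+(N\sum_{j\le N}\Delta_j^2)^{1/2}$, and \eqref{eq:back} follows.
\end{proof}

\subsection{Upper bounds on the error constants of Adam}

\begin{lemma}\label{lem:up}
Let $\alpha\in(0,1)$, $x>0$, and $\phi\in[0,\pi]$, and assume that the roots of $p_{(1-\alpha)x}$ are $\sqrt\alpha e^{\pm i\phi}$. Then for all $n\in\N_0$,
\[
|u_n(\alpha,x)|\le e(n+1)^3\exp\Bigl(\frac{\phi^2}{2\tau}-\frac{n\tau}2\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
By \eqref{eq:gen}, the coefficient of $t^m/m$ in $\ln U(t/\sqrt\alpha)$ is
\[
\frac{2\cos(m\phi)-2}{1-\alpha^m}+\frac2{1+\alpha^{m/2}}=\frac{2\cos(m\phi)-2}{m\tau}+r_m .
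\]
Here $-3\le r_m\le2$, because $0\le\frac1{1-e^{-v}}-\frac1v\le1$ for $v>0$. So the series converges for $|t|<1$, and
\[
|U(t/\sqrt\alpha)|\le(1-|t|)^{-3}e^{V(t)/\tau},\qquad V(t)=\operatorname{Re}\sum_{m\ge1}\frac{(2\cos(m\phi)-2)t^m}{m^2}.
\]
On the unit circle we have $V(e^{i\psi})=f(\psi+\phi)+f(\psi-\phi)-2f(\psi)$ with the classical Fourier series
\[
f(\psi)=\sum_{m\ge1}\frac{\cos(m\psi)}{m^2}=\min_{j\in\mathbb Z}\frac{(\psi-(2j+1)\pi)^2}4-\frac{\pi^2}{12}.
\]
The function $f(\psi)-\psi^2/4$ is a minimum of affine functions and hence concave. Therefore $V\le\phi^2/2$ on the circle, and by the maximum principle also in the disc. Cauchy's estimate on $|t|=n/(n+1)$ gives the claim for $n\ge1$, and the case $n=0$ is trivial.
\end{proof}

\begin{prop}\label{prop:Cup}
For $s\in(0,1)$ we have $\limsup_{\chi\to\infty}\chi^{-1/2}\ln\fC(\cA,\cS_=,\chi,\varrho_\chi^s)\le\frac{\arcsin^2s}{2s}$.
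\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Cup}]
Let $\sigma\in(s,1)$ and $\alpha=\varrho_\chi^{2\sigma}$, so that $\tau=4\sigma\omega\ge4\sigma/\sqrt\chi$. Take the constant learning rate $\varepsilon(1-\sqrt\alpha)^2/((1-\alpha)r)$. For every eigenvalue $\lambda$, Lemmas~\ref{lem:tune} and~\ref{lem:up} give
\[
\varrho_\chi^{-sn}|u_n^\lambda|\le e(n+1)^3e^{-2(\sigma-s)n/\sqrt\chi}\exp\Bigl(\frac{\arcsin^2\sigma}{2\sigma}\sqrt\chi\Bigr).
\]
The factor in front of the last exponential is $O(\chi^{3/2})$, uniformly in $n$. Apply Lemma~\ref{lem:lin}\ref{it:lin2} with $\rho=\varrho_\chi^s$, let $\chi\to\infty$, and then let $\sigma\downarrow s$.
\end{proof}

\subsection{Lower bounds on the error constants of Adam}

The next lemma matches the exponent in Lemma~\ref{lem:up}. It assumes only a lower bound on the numbers $x_n$, so it also applies to decreasing learning rates and to the nonlinear iteration.

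\begin{lemma}\label{lem:amp}
Let $\alpha\in(0,1)$, $\theta\in(0,\pi]$, $x=4\sin^2(\theta/2)/(1-\alpha)$, and $A=\theta^2/(2\tau)$. Then $x\le2A+10$, and every sequence with $x_n\ge x$ for all $n$ satisfies
\[
\sup_{n\ge0}|u_n(\alpha,(x_j))|\ge\frac{e^{A-1}}{2A+10}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
The first claim follows from $x\le\theta^2(1+1/\tau)$. Put $h=4\sin^2(\theta/2)$ and consider the non-increasing function
\[
G(v)=\operatorname{arcosh}\max\Bigl\{1,\frac h{2(1-e^{-v})}-1\Bigr\},\qquad v>0 .
\]
The set $J=\{n\in\N\colon x/[n]\ge4\}$ is a possibly empty initial segment of $\N$, and $G(n\tau)=0$ for $n\notin J$. For $n\in J$ the numbers $\Lambda_n=e^{G(n\tau)}\ge1$ are non-increasing and satisfy $x/[n]=\Lambda_n+2+1/\Lambda_n$.

Let $a_n=(-1)^nu_n$ and $b_n=(-1)^{n-1}xd_n$. Then \eqref{eq:rec} becomes
\[
b_n=\frac x{[n]}a_{n-1}-\Bigl(1-\frac1{[n]}\Bigr)b_{n-1},\qquad a_n=\frac{x_n}xb_n-a_{n-1}.
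\]
Let $n\in J$ and suppose that $a_{n-1}>0$ and $0\le b_{n-1}\le(1+1/\Lambda_n)a_{n-1}$, as is the case for $n=1$. Then $b_n\ge(1+\Lambda_n)a_{n-1}$. Hence
\[
a_n\ge b_n-a_{n-1}\ge\frac{\Lambda_n}{1+\Lambda_n}b_n\ge\Lambda_na_{n-1}.
\]
In particular, $0\le b_n\le(1+1/\Lambda_n)a_n$, so the supposition carries over to $n+1$ if $n+1\in J$. By induction,
\begin{equation}\label{eq:sumG}
\ln\sup_n|u_n|\ge\sum_{n\ge1}G(n\tau)\ge\frac1\tau\int_0^\infty G(v)\,dv-\frac1\tau\int_0^\tau G(v)\,dv .
\end{equation}

For $\ell>0$ we have $G(v)>\ell$ if and only if $v<\ln\frac{\cosh\ell+1}{\cosh\ell+\cos\theta}$. Using the elementary integral $\int_0^\infty\frac{\sin\psi}{\cosh\ell+\cos\psi}\,d\ell=\psi$ for $\psi\in(0,\pi)$, we obtain
\[
\int_0^\infty G(v)\,dv=\int_0^\infty\ln\frac{\cosh\ell+1}{\cosh\ell+\cos\theta}\,d\ell
=\int_0^\theta\!\!\int_0^\infty\frac{\sin\psi}{\cosh\ell+\cos\psi}\,d\ell\,d\psi=\frac{\theta^2}2 .
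\]
For $v\le\tau$ concavity gives $1-e^{-v}\ge(1-\alpha)v/\tau$. Therefore $e^{G(v)}\le\max\{1,h/(1-e^{-v})\}\le(2A+10)\tau/v$, and the subtracted term in \eqref{eq:sumG} is at most $1+\ln(2A+10)$.
\end{proof}

Learning rates that depend on the objective could cancel the slowly decaying solution of \eqref{eq:rec} exactly. The next lemma shows that the perturbations in Definition~\ref{def:main} rule this out. This is the only place where our lower bounds use these perturbations.

\begin{lemma}\label{lem:window}
Let $\alpha\in[0,1)$, $\rho,\delta>0$, and $x_n\to x\ge0$. Assume that $u_n(\alpha,(x_j'))=O(\rho^n)$ for every sequence with $\sup_n|x_n'-x_n|<\delta$. Then both roots of $p_{(1-\alpha)x}$ have modulus at most $\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\bar x\in(x,x+\delta/4)\setminus\{1\}$. Choose $n_0\in\N$ and numbers $x_n'\ne1$ with $\sup_n|x_n'-x_n|\le\delta/2$ and $x_n'=\bar x$ for $n\ge n_0$. We claim that $u_n(\alpha,\bar x)=O(\rho^n)$. For $\alpha=0$ this follows from $u_n(0,(x_j'))=\prod_{j\le n}(1-x_j')$.

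Let $\alpha>0$ and consider \eqref{eq:rec} with the sequence $(x_j')$. We have $d_1=1$, and for $n\ge2$ the $n$th step has determinant $1-1/[n]\ne0$. So $(u_n,d_n)$ never vanishes. Since $d_n=d_{n+1}=0$ would force $u_n=0$, there is $n_1\ge n_0$ with $d_{n_1}\ne0$. A small change of $x_{n_1}'$ alters $u_{n_1}$ and leaves $d_{n_1}$ fixed. We thus have two linearly independent states at time $n_1$ from which the recursion with parameter $\bar x$ gives $u_n=O(\rho^n)$. By linearity this holds for every state, which proves the claim.

By Lemma~\ref{lem:real}\ref{it:real1} the real roots of $p_{(1-\alpha)\bar x}$ have modulus at most $\rho$. Non-real roots have modulus $\sqrt\alpha$, and $\sqrt\alpha\le\rho$ because the right side of \eqref{eq:turan} is at least $\alpha^n\bar x^2$. Finally, let $\bar x\downarrow x$.
\end{proof}

All our lower bounds use the objective
\begin{equation}\label{eq:quad}
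\cL_\chi(v)=\tfrac12\bigl(\chi v_1^2+v_2^2+\dots+v_\fD^2\bigr),\qquad\vartheta=0 .
\end{equation}

\begin{prop}\label{prop:Clow}
For $s\in(0,1)$ we have $\liminf_{\chi\to\infty}\chi^{-1/2}\ln\fC(\cA,\cS_\downarrow,\chi,\varrho_\chi^s)\ge\frac{\arcsin^2s}{2s}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Clow}]
Write $\rho=\varrho_\chi^s=e^{-y}$, so that $y\sim2s/\sqrt\chi$. For each $\chi$ let $(C\rho^n)$ be attained by $(\cA,\cS_\downarrow)$, and take $\alpha$, $\varepsilon$, and $\Gamma$ as provided for $\cL_\chi$. The numbers $x_n=\Gamma_n\chi/\varepsilon$ decrease to some $x\ge0$. Put $h=(1-\alpha)x$.

We apply Lemma~\ref{lem:lin}\ref{it:lin1} to all admissible perturbations of $\Gamma$, and then Lemma~\ref{lem:window} to the eigenvalues $\chi$ and $1$. It follows that all roots of $p_h$ and $p_{h/\chi}$ have modulus at most $\rho$. With \ref{R3} this gives
\[
\alpha\le\rho^2\qquad\text{and}\qquad\chi(1-\rho)(1-\alpha/\rho)\le h\le4 .
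\]
Since $\rho\to1$ and $\chi(1-\rho)\to\infty$, we have $\alpha\to1$. For large $\chi$ we can therefore write $\tau=(1+b)y$ with $b\ge1$ and $h=4\sin^2(\theta/2)$ with $\theta\in(0,\pi]$. As $\tau\to0$, we have $h\ge(1-o(1))\chi y^2b$. This means that $\sin(\theta/2)\ge s_\chi\sqrt b$ for numbers $s_\chi\to s$. The convexity of $\arcsin$ on $[0,1]$ gives $\theta\ge2\sqrt b\arcsin s_\chi$. Hence
\[
A=\frac{\theta^2}{2\tau}\ge\frac{2b}{1+b}\cdot\frac{\arcsin^2s_\chi}y\ge(1-o(1))\frac{\arcsin^2s}{2s}\sqrt\chi .
\]
Since $x_n\ge x$, Lemma~\ref{lem:lin}\ref{it:lin1} and Lemma~\ref{lem:amp} yield $C\ge e^{A-1}/(2A+10)$.
\end{proof}

\section{Optimal iteration complexity of the Adam optimizer}\label{sec:compl}

The function $\Psi$ comes from two constraints on a run of $N$ steps. The steepest direction has to recover from its amplification, which requires roughly $N\tau/2\ge k+\theta^2/(2\tau)$. The flattest direction has to decay with exponent $\kappa=k/N$ per step, which requires roughly $4\sin^2(\theta/2)\ge\chi\kappa(\tau-\kappa)$. Eliminating $\tau$ gives $\chi\le\Psi(N,k)$. We now prove that these constraints are asymptotically sufficient and necessary.

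We first record some properties of $\Psi$ and $T=T(\chi,k)$. From \eqref{eq:Psi} we have
\begin{equation}\label{eq:scale}
\Psi(at,k)\le a^{3/2}\Psi(t,k)\qquad\text{for }a\in(0,1].
\end{equation}
The bound $4\sin^2(\theta/2)\le\min\{4,2\theta\}$ on the one hand and the choice $\theta=\pi$ on the other show that
\begin{equation}\label{eq:T}
\tfrac12\max\{k\sqrt\chi,(k\chi)^{2/3}\}\le T\le2\max\{k\sqrt\chi,(k\chi)^{2/3}\}.
\end{equation}
Every maximizer in \eqref{eq:Psi} satisfies $\theta\ge1$, because the value at $\theta$ is at most $\pi\theta/4$ times the value at $\pi$.

In the next two propositions limits are taken along an arbitrary sequence of pairs $(\chi,k)$ with $\chi\to\infty$ and $k\ge1$. By \eqref{eq:T} we then have $T\to\infty$, $k/T\to0$, and $\chi k/T\to\infty$.

\subsection{Upper bounds on the iteration complexity of Adam}

\begin{prop}\label{prop:Nup}
We have $\limsup\fN(\cA,\chi,k)/T\le1$.
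\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Nup}]
Fix $\eta\in(0,1)$ and let $\theta\ge1$ be a maximizer in \eqref{eq:Psi} for $t=T$. Put
\[
\kappa=k/T,\qquad\tau=\kappa+\sqrt{\kappa^2+\theta^2/T},\qquad\alpha=e^{-\tau},\qquad\bar h=4\sqrt\alpha\sin^2(\theta/2).
\]
Then $\tau\to0$, $\tau\ge2\kappa$, $\tau\ge T^{-1/2}$, and
\begin{equation}\label{eq:balance}
\frac{T\tau}2=k+\frac{\theta^2}{2\tau},\qquad\bar h=\sqrt\alpha\,\chi\kappa(\tau-\kappa).
\end{equation}
Take the constant learning rate $\varepsilon\bar h/((1-\alpha)r\chi)$. Each eigenvalue $\lambda$ then corresponds to some $h\in[\bar h/\chi,\bar h]$. Let $n\ge(1+\eta)T$, so that $n\tau\ge\sqrt n$. We show that eventually $|u_n^\lambda|\le e^{-k-\eta/2}$, uniformly in $n$ and $h$.

If $h\ge(1-\sqrt\alpha)^2$, then \ref{R2} applies with $\phi\le\theta$. Lemma~\ref{lem:up} and \eqref{eq:balance} give
\[
|u_n^\lambda|\le e(n+1)^3e^{-k-(n-T)\tau/2}\le e(n+1)^3e^{-\eta\sqrt n/4}e^{-k},
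\]
which suffices because $n\ge T\to\infty$.

If $h<(1-\sqrt\alpha)^2$, then \ref{R1} applies and $y(\tau-y)\ge\sqrt\alpha\,\kappa(\tau-\kappa)$. Suppose that $y=(1-\xi)\kappa$ with $\xi\ge0$. Since $\kappa\le\tau-\kappa$, we have $y(\tau-y)\le(1-\xi^2)\kappa(\tau-\kappa)$, so that $\xi^2\le1-\sqrt\alpha\le\tau$. Hence $y\ge(1-\sqrt\tau)\kappa$ in any case. By Lemma~\ref{lem:real}\ref{it:real2}, eventually
\[
\ln u_n^\lambda\le-ny\Bigl(1-\frac{2\ln(en)}{\sqrt n}\Bigr)\le-(1-o(1))(1+\eta)k\le-k-\eta/2 .
\]

In both cases the roots have modulus less than $1$. Lemma~\ref{lem:lin}\ref{it:lin2} with $\rho=1$ therefore gives $\fN(\cA,\chi,k)\le\lceil(1+\eta)T\rceil$ eventually.
\end{proof}

\subsection{Lower bounds on the iteration complexity of Adam}

\begin{prop}\label{prop:Nlow}
We have $\liminf\fN(\cA,\chi,k)/T\ge1$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Nlow}]
Suppose that $\fN(\cA,\chi,k)\le(1-\eta)T$ along a subsequence, for some $\eta\in(0,1)$. Put $N=\lfloor(1-\eta)T\rfloor$ and $\kappa=k/N$. Then $N\to\infty$, $\kappa\to0$, and $\chi\kappa\to\infty$. Lemma~\ref{lem:lin}\ref{it:lin1} for the objective \eqref{eq:quad} provides $\alpha\in[0,1)$ and $x>0$ with
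\begin{equation}\label{eq:settle}
|u_n(\alpha,x)|\le e^{-k}\quad\text{and}\quad|u_n(\alpha,x/\chi)|\le e^{-k}\qquad\text{for all }n\ge N .
\end{equation}

\emph{Step 1: the flat direction.} Let $h=(1-\alpha)x$. By Lemma~\ref{lem:real}\ref{it:real1} all real roots of $p_h$ and $p_{h/\chi}$ have modulus at most $e^{-\kappa}$. So \ref{R3} gives
\begin{equation}\label{eq:flat}
\chi(1-e^{-\kappa})(1-\alpha e^\kappa)\le h\le4 .
\end{equation}
This forces $\alpha\to1$. Eventually we can thus write $\alpha=e^{-\tau}$ with $\tau\to0$ and $h=4\sin^2(\theta/2)$ with $\theta\in(0,\pi]$. Put $A=\theta^2/(2\tau)$. Lemma~\ref{lem:real}\ref{it:real3} and \eqref{eq:settle} show that $Nx/\chi\ge1/2$. With the first claim of Lemma~\ref{lem:amp} we get
\begin{equation}\label{eq:crude}
\chi\le2N(2A+10).
\end{equation}

\emph{Step 2: the steep direction.} Lemma~\ref{lem:amp} and \eqref{eq:back} give
\[
\frac{e^{A-1}}{2A+10}\le\sup_n|u_n(\alpha,x)|\le3(N+2)^{3/2}e^{(N+1)\tau/2-k}.
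\]
Hence, eventually,
\begin{equation}\label{eq:steep}
k+A\le\frac{N\tau}2+\ln(2A+10)+2\ln N .
\end{equation}

\emph{Step 3: the logarithms are negligible.} Eventually $k+A\ge N^{1/10}$. Otherwise, along a subsequence, we would have $k\le N^{1/10}$ and, by \eqref{eq:crude}, $\chi=O(N^{11/10})$. Then \eqref{eq:T} would give $T=O(N^{4/5})$, contradicting $N\le T$. So \eqref{eq:steep} implies $N\tau/2\ge q(k+A)$ for numbers $q\in(0,1]$ with $q\to1$.

\emph{Step 4: conclusion.} The last inequality says that $\tau^2\ge2q\kappa\tau+q\theta^2/N$. With $S=\sqrt{\kappa^2+\theta^2/N}\ge\kappa$ it follows that $\tau\ge q(\kappa+S)$ and hence $\tau-\kappa\ge(2q-1)S$. Since $\kappa,\tau\to0$, \eqref{eq:flat} now gives $4\sin^2(\theta/2)\ge(1-o(1))\chi\kappa S$. As $\kappa S=k\sqrt{k^2+N\theta^2}/N^2$, we conclude with \eqref{eq:scale} that
\[
\chi\le(1+o(1))\Psi(N,k)\le(1+o(1))(1-\eta)^{3/2}\chi .
\]
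This is a contradiction.
\end{proof}

\subsection{Sharp iteration complexity of Adam}

\begin{cor}\label{cor:sharp}
Items~\ref{it:compl} and~\ref{it:regimes} of Theorem~\ref{thm:main} hold.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Propositions~\ref{prop:Nup} and~\ref{prop:Nlow} hold along every sequence with $\chi\to\infty$ and $k\ge1$, which is item~\ref{it:compl}. If $k/\sqrt\chi\to0$, then $k^2/T\to0$ by \eqref{eq:T}. Hence
\[
\chi=\Psi(T,k)\sim\frac{T^{3/2}}k\max_{\theta\in(0,\pi]}\frac{2-2\cos\theta}\theta,
\]
that is, $T\sim\mathfrak c(k\chi)^{2/3}$. If $k/\sqrt\chi\to\infty$, then $k^2/T\to\infty$ by \eqref{eq:T}, and $\chi\sim4T^2/k^2$.
\end{proof}

We close with the hyperparameters that give the optimal rate in \cite[Theorem~4.2]{BDDJ}. The last item below concerns the actual iterates of Adam and not their linearization.

\begin{cor}\label{cor:polyak}
Apply Adam to \eqref{eq:quad} with $\alpha=\varrho_\chi^2$ and $\gamma_n=\varepsilon/\sqrt\chi$. Let $u_n=u_n(\alpha,\sqrt\chi)$ be the linearized error factor of the first coordinate $\Theta_n^1$. Then the following statements hold as $\chi\to\infty$.
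\begin{enumerate}
\item\label{it:p1} We have $\sup_n|u_n|=\exp\bigl((\pi^2/8+o(1))\sqrt\chi\bigr)$.
\item\label{it:p2} The largest $n$ with $|u_n|>1$ is $(\pi^2/16+o(1))\chi$.
\item\label{it:p3} For every $c<\pi^2/8$ there is $\chi_0$ such that for all $\chi\ge\chi_0$, $\beta\in[0,1)$, $\varepsilon>0$, and $\Theta_0\in\R^\fD$,
\[
\sup_n|\Theta_n^1|\ge\min\bigl\{\varepsilon\chi^{-2},\ e^{c\sqrt\chi}\,|\Theta_0^1|\bigr\}.
\]
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:polyak}]
Here $\tau\sim4/\sqrt\chi$ and $h=(1-\alpha)\sqrt\chi=(1+\sqrt\alpha)^2\to4$. So Lemma~\ref{lem:up} applies with $\phi=\pi$, and Lemma~\ref{lem:amp} applies with $\theta\to\pi$. This proves \ref{it:p1}.

For every $\eta>0$ and large $\chi$, Lemma~\ref{lem:up} gives $|u_n|\le1$ for all $n\ge(1+\eta)\pi^2/\tau^2$. Thus the least $N$ with $|u_n|\le1$ for all $n\ge N$ is at most $(\pi^2/16+o(1))\chi$. Conversely, \eqref{eq:back} with $E=1$ and item~\ref{it:p1} give $N\tau/2\ge(\pi^2/8-o(1))\sqrt\chi$. This proves \ref{it:p2}.

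The iterates satisfy exactly $\Theta_n^1=u_n(\alpha,(x_j))\Theta_0^1$ with $x_n=\varepsilon\sqrt\chi/(\varepsilon+\sqrt{\hat v_n^1})$. If $\sup_n|\Theta_n^1|\le\varepsilon\chi^{-2}$, then $\sqrt{\hat v_n^1}\le\varepsilon/\chi$ and hence $x_n\ge\sqrt\chi/(1+1/\chi)$ for all $n$. Lemma~\ref{lem:amp} again applies with an angle that depends only on $\chi$ and tends to $\pi$. This proves \ref{it:p3}.
\end{proof}

For example, the common value $\alpha=0.9$ corresponds to $\chi\approx1442$. In this case $\theta\approx2.69$ and $A\approx34.3$ in Lemma~\ref{lem:amp}, so that $\sup_n|u_n|>10^{12}$.

\end{document}
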